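# The Critical Width for Simplicity Bias in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks trained from small initialization first learn a few simple features and may rely on them forever. This extreme simplicity bias has been established at fixed width, whereas mean-field theory predicts that infinitely wide networks overcome it. We locate the transition between the two regimes. For networks of initial norm $\alpha\to0$ and width $\alpha^{-\beta}$, and for any data with a non-degenerate early alignment landscape, we determine which directions the neurons occupy when the weights reach a constant scale. This set grows with $\beta$ through finitely many jumps, located by the unstable eigenvalues at the critical points of the landscape. When the simple features fit the data, we obtain, under further non-degeneracy conditions, a formula for the critical exponent. Below it, the network converges to the simple classifier. Above it, a vanishing fraction of the neurons eventually drives the network to a larger margin. We verify all assumptions on two datasets. On one, the network learns a linear shortcut for $\beta<d-1$ and an XOR rule for $\beta>d-1$. On the other, the critical exponent diverges as the activation approaches ReLU.

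## 1 Introduction

Neural networks often base their predictions on the simplest feature that fits the training set, even when another feature separates the classes much better (Shah et al., 2020). Such networks fail when the simple feature changes at test time. It is therefore important to know whether making the network larger removes this bias.

Existing theory points in two directions. Tsoy & Konstantinov (2024) proved that, from small initialization, the large neurons of a two-layer network align with the global extrema of a data-dependent function $G$. The network then behaves like a small one, with one neuron per extremum. For XOR-like data, assuming that this small network converges, they showed that the description remains valid at the end of training. In contrast, Chizat & Bach (2020) proved that an infinitely wide smooth network can only converge to a classifier of globally maximal margin, whichever features are learned first.

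The first analysis fixes the width and shrinks the initialization, while the second fixes the initialization and increases the width. When the simple classifier is suboptimal, neither tells us which outcome to expect at a given width.

**Contributions** We study the joint limit in which the initial norm $\alpha$ vanishes and the width is $m=\alpha^{-\beta}$. The answer is governed by the critical points of $G$ that are *not* maxima, which play no role at fixed width. To each critical point $c$ we assign the exponent

$$
b(c)=\frac{\text{sum of the positive eigenvalues of }\nabla^2G(c)}{\max G}.
$$

In Section 4, we consider general data. The small network describes the early predictions at every width. However, the directions present in the hidden layer depend on the width. They fill the unstable manifolds of the critical points with $b(c)<\beta$, transported by the training dynamics.

In Section 5, we follow training to infinite time in the case where the small network fits the data. Under non-degeneracy conditions, the critical exponent is the least $b(c)$ among the critical points from which a neuron can reach a better feature. Simplicity bias is permanent below this exponent and transient above it.

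In Section 6, we compute the exponent on two datasets, with no remaining assumptions. It equals $d-1$ on the first. On the second, which is not linearly separable, it is inversely proportional to the smoothing radius of the activation.

## 2 Related Work

**Simplicity bias and early alignment** Maennel et al. (2018) identified the role of $G$. Lyu et al. (2021) proved convergence to linear classifiers on certain separable datasets. They also showed that a few added points can steer training to a suboptimal margin, an idea that our examples borrow. Boursier & Flammarion (2024), Kumar & Haupt (2024), and Tsoy & Konstantinov (2024) proved alignment results for general data. We use the model of the last work, and our Proposition 4.2 is a width-uniform version of its small-network approximation. Town et al. (2026) describe the whole trajectory on orthogonal data. These works concern neurons that have finished aligning, while our main results concern the rare ones that have not.

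**Mean-field regime** Chizat & Bach (2018, 2020) showed that a convergent infinite-width flow has a globally optimal limit, because any neuron located at a better feature must keep growing. We use this mechanism. Chizat & Bach (2020) leave the required number of neurons open, and Petit et al. (2026) extend the qualitative theory to further models. Chizat (2022) gives sufficient widths for suitably tuned step sizes, and Ji & Telgarsky (2020) obtain nearly optimal margins under a covering condition on the trajectory. To our knowledge, matching necessary and sufficient widths for leaving the simple classifier were not known.

**Width and rare neurons** Luo et al. (2021) separate lazy from condensed training by the scaling of width and initialization. Our transitions occur inside the condensed regime. Edelman et al. (2023) view width as a parallel search for lucky neurons in sparse parity learning. In our setting, a lucky neuron is one that aligns unusually late.

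**Techniques** We use the smoothed margin of Lyu & Li (2020) and standard hyperbolic dynamics (Palis & de Melo, 1982; Katok & Hasselblatt, 1995). Lemma C.2 is in the spirit of the volume lemma of Bowen & Ruelle (1975). We combine it with a leave-one-out argument.

## 3 Setting

**Notation** We write $\hat v=v/\|v\|$ and $\Omega=\{-1,1\}\times\mathbb S^{d-1}$, where $d\ge2$. Gradients, Hessians, and distances on $\Omega$ are Riemannian. Measures on $\Omega$ are compared in the bounded-Lipschitz metric.

**Objective and architecture** For data $(x_i,y_i)_{i=1}^n$ with $\|x_i\|\le1$ and $y_i\in\{-1,1\}$, let

$$
f(x)=\sum_{j=1}^m u_j\phi(v_j,x),\qquad z_i=y_if(x_i),\qquad L=\frac1n\sum_{i=1}^n\ell(z_i),\qquad \ell(z)=\ln(1+e^{-z}).
$$

The activation is the smoothed ReLU of Tsoy & Konstantinov (2024),

$$
\phi(v,x)=\mathbb E\big(v^\top(x+\xi Z)\big)_+=\|v\|\,\psi(\hat v^\top x),
$$

where $Z$ is uniform on the unit ball and $\xi>0$ is fixed. The function $\psi$ is convex and $C^2$, and $\psi(t)=t_+$ for $|t|\ge\xi$.

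**Optimization** We run gradient flow on $L$ from $|u_j|=\|v_j\|=\sigma$. The flow preserves $|u_j|=\|v_j\|$ and $s_j=\operatorname{sign}u_j$. A neuron is thus described by its *position* $\omega_j=(s_j,\hat v_j)\in\Omega$ and its *mass* $M_j=u_j^2$. The initial positions are independent and uniform. Define

$$
r_i=-\frac{\ell'(z_i)}n,\qquad G_r(s,\hat v)=s\sum_{i=1}^n r_iy_i\,\psi(\hat v^\top x_i).
$$

Then gradient flow becomes

$$
\dot\omega_j=\nabla G_{r(t)}(\omega_j),\qquad \dot M_j=2G_{r(t)}(\omega_j)\,M_j. \tag{1}
$$

We write $\nu_t=\sum_jM_j\delta_{\omega_j}$, $M=\sum_jM_j$, and $\mu_t=\nu_t/M$. The zero network has residuals $r_i^\circ=1/(2n)$. We set $G=G_{r^\circ}$ and $\lambda=\max_\Omega G$.

**Width** The initial norm of each layer is $\alpha=\sigma\sqrt m$. We consider sequences along which

$$
\alpha\to0,\qquad m\to\infty,\qquad \frac{\ln m}{\ln(1/\alpha)}\to\beta\in[0,\infty].
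$$

An event holds *with high probability* (w.h.p.) if its probability tends to one along the sequence. The weights reach a constant scale around the time $T=\lambda^{-1}\ln(1/\alpha)$.

## 4 Features at Every Width for General Data

A *gradient line* of $G$ is a solution of $\dot\omega=\nabla G(\omega)$. We denote the stable and unstable manifolds of a critical point $c$ by $W^s(c)$ and $W^u(c)$.

**Assumption 4.1.** The function $G$ is Morse–Smale. That is, its Hessian is invertible at every critical point, and its stable and unstable manifolds intersect transversally.

This assumption requires neither separability nor symmetry, and transversality is automatic for $d=2$. It does exclude data for which an open set of neurons is inactive on every input.

**Key challenge** The neurons of interest start in sets whose thickness is a power of $\alpha$. This thickness can be far below the $O(\alpha^2)$ error made by replacing $G_{r(t)}$ with $G$, even at the start of training. Moreover, the location of these sets depends on all the other neurons. The usual reduction to independent neurons therefore does not apply.

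### 4.1 Typical Neurons

Let $c_1,\dots,c_p$ be the global maxima of $G$. For the gradient line $\omega(t)$ from a uniform starting point, set

$$
\pi_k=\mathbb E\Big[\mathbf 1\{\omega(t)\to c_k\}\exp\Big(2\int_0^\infty\big(G(\omega(t))-\lambda\big)\,dt\Big)\Big]>0 .
$$

**Proposition 4.2** (Proof in Appendix B)**.** *Under Assumption 4.1, system (1) with $p$ neurons has a unique solution $(\bar\nu_t)_{t\in\mathbb R}$ such that*

$$
\omega_k(t)\to c_k,\qquad e^{-2\lambda t}M_k(t)\to\pi_k\qquad\text{as }t\to-\infty. \tag{2}
$$

*For every $\beta\in[0,\infty]$, we have $\nu_{T+t}\to\bar\nu_t$ in probability, uniformly for $t$ in compact sets.*

We call $\bar\nu$ the *reduced network* and denote its residuals by $\bar r(t)$.

### 4.2 Rare Neurons

A *probe* is a solution of $\dot\omega=\nabla G_{\bar r(t)}(\omega)$ on $\mathbb R$. It represents a neuron too small to affect the predictions. As $t\to-\infty$, every probe converges to a critical point $c$ of $G$ (Appendix A), and we say that $c$ *emits* it.

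Let $U_t(c)$ be the set of positions at time $t$ of the probes emitted by $c$. These sets partition $\Omega$. Each is an immersed manifold whose dimension is the number of positive eigenvalues of $\nabla^2G(c)$. In particular, a local maximum emits exactly one probe.

Let $\Lambda(\omega)$ be the sum of the positive eigenvalues of $\nabla^2G(\omega)$, and let $b(c)=\Lambda(c)/\lambda$. Define

$$
A_t^+=\bigcup_{b(c)\le\beta}\overline{U_t(c)},\qquad A_t^-=\bigcup_{b(c)<\beta\ \text{or}\ b(c)=0}\overline{U_t(c)} .
$$

**Theorem 4.3** (Proof in Appendix C)**.** *Under Assumption 4.1, for every $t\in\mathbb R$ and $\varrho>0$, the following hold w.h.p.*

1. *Every position $\omega_j(T+t)$ is within $\varrho$ of $A_t^+$.*
2. *Every point of $A_t^-$ is within $\varrho$ of some position $\omega_j(T+t)$.*

*In particular, unless $\beta$ is one of the finitely many positive values $b(c)$, the set of positions converges to $A_t^+$ in Hausdorff distance.*

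**Remark 4.4.** Suppose that $c=(s,\hat v)$ is regular, in the sense that $|\hat v^\top x_i|>\xi$ for all $i$. Then $\nabla^2G(c)=-G(c)I$, so $b(c)=(d-1)(-G(c))_+/\lambda$. Hence, if some global maximum is regular, flipping its sign gives a minimum with $b=d-1$. The neurons then fill an open set as soon as $\beta>d-1$.

**Proof sketch** The starting points that remain near $c$ until time $T$ have volume about $e^{-\Lambda(c)T}=\alpha^{b(c)}$. Neurons starting there are very sensitive to the residuals. We prove that their rarity compensates for this sensitivity, so that replacing one neuron moves all the others by at most $\alpha^{-o(1)}$ *in total*. This weak dependence suffices for both statements.

**Discussion** At subpolynomial width, the hidden layer contains finitely many directions, one for each local maximum of $G$. As $\beta$ increases, curves, surfaces, and open regions are added, until the neurons cover $\Omega$. By Proposition 4.2, these changes are invisible in the early predictions. We show next that they decide the final ones.

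## 5 The Critical Width for Extreme Simplicity Bias

### 5.1 The Simple Classifier

A probability measure $\mu$ on $\Omega$ defines a network with margins $z_i(\mu)=y_i\int s\,\psi(\hat v^\top x_i)\,d\mu$. Its normalized margin is $\gamma(\mu)=\min_iz_i(\mu)$.

A probability vector $q$ is a *multiplier* of $\mu$ if it is supported on $\{i:z_i(\mu)=\gamma(\mu)\}$, and if $G_q=\gamma(\mu)$ and $\nabla G_q=0$ on the support of $\mu$. These are the KKT conditions for margin maximization. Along training, we use the normalized residuals $q=r/\|r\|_1$ and the clock $dS=\|r\|_1\,dt$.

**Assumption 5.1.** The normalized reduced network converges to a measure $\mu^*$ with $\gamma_0:=\gamma(\mu^*)>0$, and its normalized residuals converge to $q^*$. With $H=G_{q^*}$, the following hold.

1. The vector $q^*$ is the only multiplier of $\mu^*$.
2. The only critical points of $H$ at level $\gamma_0$ are the atoms of $\mu^*$, and these are non-degenerate local maxima.
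3. No other probability measure on these atoms has margin $\gamma_0$.

This assumption concerns only the reduced network. It says that the simple features fit the data and form an isolated local optimum. For two classes, it requires $p\ge2$, as happens for the symmetric datasets of Lyu et al. (2021) and Tsoy & Konstantinov (2024).

Near $\mu^*$, a neuron at $\omega$ gains mass at rate $2H(\omega)$ in the clock $S$, while the whole network gains mass at rate $2\gamma_0$. This motivates the next definition.

**Definition 5.2.** A probe *wins* if $\limsup_{t\to\infty}H(\omega(t))>\gamma_0$.

A point is *safe* if the following holds for some $\delta>0$. Whenever $\|q(S)-q^*\|\le\delta$ outside a set of measure $\delta$, every solution of $d\omega/dS=\nabla G_{q(S)}(\omega)$ that starts within $\delta$ of the point remains in $\{H\le\gamma_0\}$.

A probe *loses* if it has a safe limit point as $t\to\infty$.

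For example, the atoms of $\mu^*$ are safe. Identifying probes with their positions at time $0$, and setting $\min\emptyset=\infty$, define

$$
\begin{aligned}
\beta_+&=\min\{b(c): c\text{ emits a winning probe}\},\\
\beta_-&=\min\{b(c): \overline{U_0(c)}\text{ contains a probe that does not lose}\}.
\end{aligned}
$$

A winning probe does not lose, so $\beta_-\le\beta_+$.

### 5.2 Training Dynamics in the Infinite Time Limit

**Theorem 5.3** (Proof in Appendix D)**.** *Let Assumptions 4.1 and 5.1 hold. There is $\zeta>0$, depending only on the data and $\xi$, such that the following hold.*

1. *If $\beta<\beta_-$ or $\beta_-=\infty$, then w.h.p. $\lim_{t\to\infty}\mu_t=\mu^*$.*
2. *If $\beta>\beta_+$ or $\beta_+=0$, then w.h.p. $\lim_{t\to\infty}\gamma(\mu_t)\ge\gamma_0+\zeta$.*

The two exponents coincide under the natural transversality condition for the late phase.

**Proposition 5.4** (Proof in Appendix D)**.** *Let Assumptions 4.1 and 5.1 hold.*

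1. *If $\mu^*$ has globally maximal margin, then $\beta_-=\beta_+=\infty$. Otherwise, $\beta_+<\infty$.*
2. *Suppose that $H$ is Morse–Smale and that, for every critical point of $H$, the manifold of probes converging to it is transversal to every $U_0(c)$. Then $\beta_-=\beta_+$.*

**Discussion** When $\beta_-=\beta_+$, the critical width is $m=\alpha^{-\beta_++o(1)}$. In terms of the scale of one neuron, it is $m=\sigma^{-2\beta_+/(2+\beta_+)+o(1)}$.

Networks on the two sides of this threshold follow the same limiting trajectory down to any fixed training loss, yet they converge to different classifiers. Thus, convergence of the reduced network does not by itself imply extreme simplicity bias. One also has to know where the probes go.

## 6 Critical Widths for Specific Data

Both datasets below contain *easy* points, on which a simple feature is strong, and *hard* points, on which it is weak and another feature is stronger. We fix $0<\varepsilon\le1/4$ and $0<\delta\le\varepsilon/16$, and take $\xi$ sufficiently small in terms of these.

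### 6.1 A Linear Shortcut for XOR

Let $d\ge3$. The easy points are $e_3$ with label $+1$ and $-e_3$ with label $-1$. The hard points $x_1,\dots,x_4$ are $\delta(\pm e_1+\varepsilon e_3)$ with label $+1$ and $\delta(\pm e_2-\varepsilon e_3)$ with label $-1$.

**Theorem 6.1** (Proof in Appendix E)**.** *Assumptions 4.1 and 5.1 hold, and $\beta_-=\beta_+=d-1$. Moreover, w.h.p., for all $x$,*

$$
\lim_{t\to\infty}\frac{f(x)}{M}=
\begin{cases}
\frac12\,e_3^\top x, & \beta<d-1,\\[3pt]
\frac14\sum_{i=1}^4y_i\,\psi(\hat x_i^\top x), & \beta>d-1 .
\end{cases}
$$

*The second limit has globally maximal margin, which is $\sqrt{1+\varepsilon^2}/(2\varepsilon)$ times the margin of the first.*

If the shortcut is removed at test time, so that $e_3^\top x=0$, the narrower network outputs zero. Up to $O(\xi)$, the wider one outputs a positive multiple of the XOR rule $|e_1^\top x|-|e_2^\top x|$.

### 6.2 Two Competing XOR Patterns

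Let $d=4$. The easy points are $\pm e_1$ with label $+1$ and $\pm e_2$ with label $-1$. The eight hard points are $\delta(\pm\varepsilon e_1\pm e_3)$ with label $+1$ and $\delta(\pm\varepsilon e_2\pm e_4)$ with label $-1$. This dataset is not linearly separable.

**Theorem 6.2** (Proof in Appendix E)**.** *Assumptions 4.1 and 5.1 hold, with $\mu^*$ uniform on $(1,\pm e_1)$ and $(-1,\pm e_2)$. Moreover,*

$$
\beta_-=\beta_+=\frac{16/(3\pi\xi)-2\delta}{1+2\delta\varepsilon-6\psi(0)}=\Theta(1/\xi).
$$

**Discussion** In the first example, the exponent does not depend on the smoothing, but it grows with every irrelevant input coordinate. In the second, the useful neurons must balance on a smoothed kink of $G$. For any given polynomial width, a sufficiently accurate approximation of ReLU then ignores the last two coordinates forever, although they offer a margin about $1/\varepsilon$ times larger.

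## 7 Conclusion

The maxima of $G$ determine which features a two-layer network learns first. We have shown that its other critical points determine how wide the network must be to learn further features.

Our results do not describe the window $\beta=\beta_+$ or, in general, the classifier reached after the escape. Theorem 5.3 also does not cover data that are fitted only after several groups of neurons have grown in succession. For such data, we expect each plateau to add its own term to the exponent.

# Supplementary Material

- Appendix A collects standard facts about perturbed gradient flows.
- Appendix B proves Proposition 4.2.
- Appendix C proves Theorem 4.3.
- Appendix D proves the results of Section 5.
- Appendix E proves the results of Section 6.

Constants $C,\kappa>0$ may change between lines. They never depend on $\alpha$ or $m$.

## A Perturbed Gradient Flows

Let $F$ be a $C^2$ function on $\Omega$ with non-degenerate critical points. A *chain* is a finite concatenation of gradient lines of $F$, joined at critical points. A time-dependent vector field is *$\eta$-close* if it is within $\eta$ of $\nabla F$ in $C^1$ at all times.

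**Lemma A.1.** *Let $\dot\omega_k=\nabla F(\omega_k)+e_k(t)$ on $[0,t_k]$, where $\sup_s\int_s^{s+1}\|e_k\|\to0$. If $\omega_k(0)\to a$ and $\omega_k(t_k)\to a'\ne a$, then a chain leads from $a$ to $a'$.*

*Proof.* We pass to subsequences freely. If $t_k$ is bounded, the claim follows from Grönwall's inequality. Otherwise, $\omega_k$ follows the gradient line from $a$ and comes within $o(1)$ of a critical point $c$. Consider its next exit from a small fixed ball around $c$, or its endpoint if it does not exit. The limit of these points has its whole backward orbit in the ball, so it lies in $W^u(c)$. In the case of an exit, repeat the argument from there. The critical values increase, so the process stops. ∎

Consequently, if the perturbation vanishes as $t\to\infty$ or $t\to-\infty$, every solution converges in that direction to a critical point. Indeed, two distinct limit points would be joined by chains in both directions.

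Now let $c$ be a critical point whose Hessian has $k$ positive eigenvalues, with sum $\Lambda(c)$. In normal coordinates at $c$, a *box* $B=B^u\times B^s$ is a product of balls of equal radius in the positive and negative eigenspaces. A *sheet* is the graph of a $C^1$ map $B^u\to B^s$ with slope at most one.

**Lemma A.2.** *Fix $\epsilon>0$. If $B$ is small enough, and then $\eta$ is small enough, the following hold for $\eta$-close fields.*

1. *The points of a sheet that remain in $B$ for time $t$ are carried onto a sheet. The $k$-dimensional Jacobian of this map lies between $C^{-1}e^{(\Lambda(c)-\epsilon)t}$ and $Ce^{(\Lambda(c)+\epsilon)t}$.*
2. *Two sheets evolved for time $N$ by fields $Y$ and $\tilde Y$ end within uniform distance $Ce^{-\kappa N}+C\sup\|Y-\tilde Y\|$. As $N\to\infty$ and $\eta\to0$, the evolved sheets converge uniformly in $C^1$ to the local unstable manifold $W^u_{\rm loc}(c)$.*
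3. *At each time, the solutions that stay in $B$ throughout the past form a sheet. Those that stay in $B$ throughout the future form a $C^1$ manifold of codimension $k$. The image of a submanifold that meets the latter transversally contains a sheet at all late times. For the field $\nabla F$ and a fixed late time, this persists under $C^1$-small perturbations of the submanifold and the field.*

These are the graph-transform estimates behind the Hadamard–Perron theorem and the inclination lemma (Katok & Hasselblatt, 1995, Section 6.2; Palis & de Melo, 1982, Chapter 2). They apply to time-dependent fields because, on $B$, the derivative of the field is uniformly close to $\operatorname{diag}(A_u,A_s)$ with $A_u\succ0\succ A_s$. Solutions can therefore exit only through $\partial B^u\times B^s$, and vertical distances to a sheet contract. Slopes obey a small perturbation of the contracting equation $\dot P=A_sP-PA_u$, and the logarithm of the projected Jacobian grows at a rate close to $\operatorname{tr}A_u=\Lambda(c)$.

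## B Proof of Proposition 4.2

**A priori bounds** Since $\|r-r^\circ\|\le CM$ and $\|r\|_1\le1$, we have $\frac d{dt}\ln M_j\le2\lambda+C\min(M,1)$. A continuity argument gives $M_j\le2\sigma^2e^{2\lambda t}$ until time $T-O(1)$. Hence, for every initialization and every fixed $\tau$,

$$
M_j(t)\le\frac{C_\tau}m e^{2\lambda(t-T)},\qquad \|r(t)-r^\circ\|\le C_\tau e^{2\lambda(t-T)}\qquad(t\le T+\tau). \tag{3}
$$

Differentiating $G(\omega_j)$ and using (3), we also obtain

$$
\int_0^T\|\nabla G(\omega_j)\|^2\,dt\le C. \tag{4}
$$

Around each local maximum $c$, fix a small ball $O_c$ on which $\nabla^2G_r\preceq-\kappa I$ for $r$ near $r^\circ$. For large $\tau$, this ball is forward invariant until time $T-\tau$. Any two neurons in it approach each other at rate $\kappa$, and

$$
\tfrac d{dt}\operatorname{dist}(\omega_j,c)\le-\kappa\operatorname{dist}(\omega_j,c)+Ce^{2\lambda(t-T)}. \tag{5}
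$$

**Uniqueness** Take two solutions satisfying (2). Let $\Delta(t)<\infty$ be the supremum, over times up to $t$, of the differences between their positions and between their log-masses. Their residuals differ by at most $Ce^{2\lambda t}\Delta(t)$. For very negative $t$, contraction in $O_{c_k}$ gives the same bound for the positions, and integration then gives it for the log-masses. Thus $\Delta(t)\le Ce^{2\lambda t}\Delta(t)$. The solutions agree for very negative $t$, and hence for all $t$.

**Existence and convergence** By the law of large numbers, it suffices to consider deterministic initializations whose empirical distributions converge to the uniform one. By (3), the paths $\nu_{T+\cdot}$ are bounded and uniformly Lipschitz on compact intervals. Let $\bar\nu$ be a subsequential limit.

Up to any fixed time $N$, the neurons follow gradient lines of $G$ with error $o(1)$. Almost every gradient line converges to a local maximum. Hence there are $\epsilon_N\to0$ such that all but a fraction $\epsilon_N+o(1)$ of the neurons are within $\epsilon_N$ of a local maximum at time $N$.

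By (3), the exceptional neurons have total mass $O(\epsilon_N)+o(1)$ at time $T-\tau$. The others form one cluster of diameter $o(1)$ for each local maximum $c$. By (5), this cluster is within $O(e^{-2\lambda\tau})+o(1)$ of $c$, and its members satisfy

$$
\ln M_j(T-\tau)=\ln M_j(N)+2G(c)(T-\tau-N)+O(\epsilon_N+e^{-2\lambda\tau}).
$$

Clusters with $G(c)<\lambda$ therefore have vanishing mass. Letting $N\to\infty$, we find that $\bar\nu_{-\tau}$ has $p$ atoms, within $O(e^{-2\lambda\tau})$ of the points $c_k$, with masses $e^{-2\lambda\tau}(\pi_k+O(e^{-2\lambda\tau}))$. Passing to the limit in (1) shows that $\bar\nu$ is a solution satisfying (2). By uniqueness, the whole sequence converges. ∎

## C Proof of Theorem 4.3

We first describe the closures of the sets $U_t(c)$. We then prove a volume estimate for a single neuron and transfer it to the interacting system.

### C.1 Closures

**Lemma C.1.** *The set $\overline{U_t(c)}$ is the union of $U_t(c)$ and the sets $U_t(c')$ for which a chain of $G$ leads from $c$ to $c'$.*

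*Proof.* Suppose that probes emitted by $c$ converge to a probe emitted by $c'$. They then travel from near $c$ to near $c'$ at times tending to $-\infty$. Lemma A.1 shows that $c'=c$ or that a chain leads from $c$ to $c'$.

Conversely, let a gradient line lead from $c$ to $c'$. By Lemma A.2, $U_s(c)$ contains a sheet at $c$ that converges in $C^1$ to $W^u_{\rm loc}(c)$ as $s\to-\infty$. By transversality and Lemma A.2(3), there is $t_0$ such that $U_{s+t_0}(c)$ contains a sheet at $c'$ for all very negative $s$. By Lemma A.2(2), as $s\to-\infty$, the evolutions of these sheets approach every probe emitted by $c'$. Thus $U_t(c')\subseteq\overline{U_t(c)}$, and we iterate along the chain. ∎

### C.2 A Volume Estimate

For a path $\omega$, define its *expansion*

$$
V_\omega(t)=\exp\int_0^t\Lambda(\omega(s))\,ds .
$$

**Lemma C.2.** *For every $\epsilon>0$, there are $\eta,C>0$ with the following property. For every field that is $\eta$-close to $\nabla G$, the solution from a uniform starting point satisfies $\mathbb E\,V_\omega(t)\le Ce^{\epsilon t}$ for all $t\ge0$.*

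*Proof.* Call a compact piece of a $C^1$ submanifold *tame* if, for some $\eta$ and $C$, the bound $\int_\Gamma V_\omega(t)\le Ce^{\epsilon t}$ holds for all $t$, all $\eta$-close fields, and all perturbations $\Gamma$ of the piece of $C^1$ size at most $\eta$. The integral is over starting points, with respect to the volume on $\Gamma$. We prove the following claim.

*If a submanifold meets $W^s(c)$ transversally at $a$, then $a$ has a tame neighborhood in that submanifold.*

The lemma follows by applying the claim to $\Omega$ and taking a finite cover.

We use induction in decreasing order of $G(c)$. If $c$ is a local maximum, solutions starting near $a$ enter $O_c$ in bounded time and remain there. Since $\Lambda=0$ on $O_c$, their expansion is bounded.

Otherwise, let $k\ge1$ be the dimension of $W^u(c)$. Take a box $B$ for which Lemma A.2 holds with $\epsilon/4$ and on which $\Lambda\le\Lambda(c)+\epsilon/4$. Points that leave $B$ within one time unit are bounded away from $c$. On sheets close to $W^u_{\rm loc}(c)$, they therefore lie over a fixed compact annulus $R\subset B^u\setminus\{0\}$.

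Every point of $W^u_{\rm loc}(c)$ over $R$ belongs to the stable manifold of a higher critical point, and the intersection is transversal. By induction and compactness, this part of $W^u_{\rm loc}(c)$ is tame. By Lemma A.2(2), we can choose $N$ and $\eta$ such that the resulting bound applies to the part over $R$ of any sheet evolved for time at least $N$.

Near $a$, slice the given submanifold into $k$-dimensional disks transversal to $W^s(c)$. By Lemma A.2(3), we can choose a time $t_0$, then a small neighborhood of $a$, and then a smaller $\eta$, such that two properties hold. At time $t_0$, each perturbed slice lies in a sheet. During $[t_0,t_0+N]$, all its points remain in $B$.

Fix a slice and consider the points that first leave $B$ during $[t_0+i,t_0+i+1)$, where $N\le i\le t-t_0$. At time $t_0+i$, their expansion is at most $Ce^{(\Lambda(c)+\epsilon/4)i}$, while the Jacobian is at least $C^{-1}e^{(\Lambda(c)-\epsilon/4)i}$. Changing variables and using the bound over $R$, we see that they contribute at most

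$$
Ce^{\epsilon i/2}\,e^{\epsilon(t-i)} .
$$

The points that remain in $B$ until time $t$ contribute at most $Ce^{\epsilon t/2}$. Summing over $i$ and integrating over the slices proves the claim. ∎

### C.3 Replacing One Neuron

Fix $\epsilon\in(0,1/2)$ and let $T'=(1-\epsilon)T$. By (3), every initialization satisfies $\|r-r^\circ\|\le C\alpha^{2\epsilon}$ on $[0,T']$.

Let $\omega$ and $\tilde\omega$ start at the same point and be driven by two such residual paths $r$ and $\tilde r$. The largest eigenvalue of $\nabla^2G$ is at most $\Lambda$. By uniform continuity, while the distance between the paths is below a constant depending on $\epsilon$,

$$
\tfrac d{dt}\operatorname{dist}(\omega,\tilde\omega)\le\big(\Lambda(\omega)+\tfrac{\epsilon\lambda}4\big)\operatorname{dist}(\omega,\tilde\omega)+C\|r-\tilde r\|,\qquad |\Lambda(\omega)-\Lambda(\tilde\omega)|\le\tfrac{\epsilon\lambda}4 .
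$$

Let $D(t)=\int_0^t\|r-\tilde r\|\,ds$. For $t\le T'$, we obtain

$$
\operatorname{dist}(\omega(t),\tilde\omega(t))\le C\alpha^{-\epsilon/4}V_\omega(t)D(t),\qquad V_\omega(t)\le\alpha^{-\epsilon/4}V_{\tilde\omega}(t), \tag{6}
$$

provided that the first right-hand side is $o(1)$.

Call an initialization $X\in\Omega^m$ *good at time $t$* if $\sum_kV_{\omega_k}(t)\le m\alpha^{-\epsilon}$. Let $\tilde X$ differ from $X$ only in neuron $j$, mark its quantities by tildes, and set

$$
\Delta(t)=\sum_{k\ne j}\Big(\operatorname{dist}(\omega_k,\tilde\omega_k)+\big|\ln(M_k/\tilde M_k)\big|\Big).
$$

**Lemma C.3.** *For small $\alpha$, the following hold.*

1. *If $X$ is good at a time $t\le T'$, then $D(t)\le C\alpha^{2\epsilon}/m$ and $\Delta(t)\le1$.*
2. *If $X$ is good at time $T'$, then $\Delta+m\|r-\tilde r\|\le C_\tau\alpha^{-K\epsilon}$ on $[T',T+\tau]$. The constant $K$ depends only on the data and $\xi$.*

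*Proof.* By (3), for $s\le T+\tau$,

$$
\|r(s)-\tilde r(s)\|\le\frac{C_\tau}m e^{2\lambda(s-T)}\big(1+\Delta(s)\big). \tag{7}
$$

As long as $s\le t$ and $D(s)\le\alpha^{3\epsilon/2}/m$, estimate (6) applies to every $k\ne j$, since its first right-hand side is $O(\alpha^{\epsilon/4})$. Summing (6) over $k$ and integrating the mass equations gives

$$
\Delta(s)\le CTm\,\alpha^{-5\epsilon/4}D(s).
$$

Substituting into (7) and integrating yields

$$
D(s)\le C\alpha^{2\epsilon}/m+CT\alpha^{3\epsilon/4}D(s).
$$

Since $T\alpha^{3\epsilon/4}\to0$, we get $D(s)\le C\alpha^{2\epsilon}/m$. This improves the assumed bound, so it holds up to time $t$. It also gives $\Delta(t)=o(1)$, which proves the first statement.

After time $T'$, the Lipschitz continuity of (1) and estimate (7) give $\dot\Delta\le C\Delta+Cm\|r-\tilde r\|\le C_\tau(1+\Delta)$. On $[T',T]$, the constant depends only on the data and $\xi$. This interval has length $\epsilon T$, so Grönwall's inequality proves the second statement. ∎

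**Lemma C.4.** *A random initialization is good at time $T'$ with probability at least $1-C\alpha^{\epsilon/2}$.*

*Proof.* Let $t^*$ be the last time in $[0,T']$ at which $X$ is good. Obtain $\tilde X$ by moving neuron $j$ to a fixed point of $\Omega$. Then $\tilde r$ is independent of $\omega_j(0)$.

Let $\tilde\omega$ start at $\omega_j(0)$ and be driven by $\tilde r$. By Lemma C.3(1), estimate (6) applies to $\omega_j$ and $\tilde\omega$ up to time $t^*$. Hence $V_{\omega_j}(t^*)\le\alpha^{-\epsilon/4}V_{\tilde\omega}(T')$. Applying Lemma C.2 with rate $\epsilon\lambda/4$, conditionally on $\tilde r$, gives

$$
\mathbb E\,V_{\omega_j}(t^*)\le C\alpha^{-\epsilon/2}.
$$

If $t^*<T'$, then $\sum_jV_{\omega_j}(t^*)=m\alpha^{-\epsilon}$. The claim follows from Markov's inequality. ∎

### C.4 Proof of the First Statement

Call $c$ *cheap* if $b(c)\le\beta$. If every critical point is cheap, then $A_t^+=\Omega$ and there is nothing to prove. Otherwise, let $b'$ be the least exponent above $\beta$, and choose $\epsilon$ such that $(b'-\epsilon)(1-\epsilon)>\beta+2\epsilon$.

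Fix a neighborhood of the cheap points. By (4), a neuron that avoids it during $[0,T']$ spends all but a bounded time in the region $\Lambda\ge\lambda(b'-\epsilon)$. Its expansion at time $T'$ is then at least

$$
C^{-1}\alpha^{-(b'-\epsilon)(1-\epsilon)}>m\alpha^{-\epsilon}.
$$

By Lemma C.4, w.h.p. no such neuron exists. Letting the neighborhood shrink slowly, we conclude that w.h.p. every neuron comes within $o(1)$ of a cheap point before time $T'$. By Proposition 4.2, we may also assume on this event that $r(T+\cdot)\to\bar r$ locally uniformly.

Suppose that, along a subsequence of such initializations, some neuron is $\varrho$-far from $A_t^+$ at time $T+t$. Along a further subsequence, it visits the same cheap point $c$, and its shifted path converges to a probe emitted by some $c'$. The neuron thus travels from near $c$ to near $c'$ before a time $T-\tau_\alpha$ with $\tau_\alpha\to\infty$.

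By (3) and Lemma A.1, either $c'=c$ or a chain leads from $c$ to $c'$. Lemma C.1 then gives $U_t(c')\subseteq A_t^+$, a contradiction. ∎

### C.5 Proof of the Second Statement

By compactness, it suffices to fix a probe $\bar\omega$ emitted by a point $c$ with $b(c)=0$ or $b(c)<\beta$. We show that w.h.p. some neuron lies within $\varrho$ of $\bar\omega(t)$ at time $T+t$.

If $b(c)=0$, then w.h.p. some neuron starts in $O_c$. It remains there until time $T-O(1)$, so its shifted path converges to the only probe emitted by $c$.

Now let $0<b=b(c)<\beta$. Enlarge $K$ so that $K\lambda$ bounds the Lipschitz constants of all the fields $\nabla G_r$. Choose $\epsilon$ such that $b+(2K+3)\epsilon<\beta$.

**Successful starting points** Let $\Sigma(X)$ be the set of starting points whose paths, driven by the residuals of $X$, satisfy

$$
V_\omega(T')\le\alpha^{-b-\epsilon},\qquad \operatorname{dist}\big(\omega(T+t),\bar\omega(t)\big)<\varrho/4 .
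$$

We claim that w.h.p. $\Sigma(X)$ has uniform measure at least $\alpha^{b+2\epsilon}$.

Take a box $B$ at $c$ for which Lemma A.2 holds with $\epsilon\lambda$ and on which $\Lambda\le\Lambda(c)+\epsilon\lambda$. Choose $\tau>|t|$ such that $\bar\omega$ lies in the half-size box until time $-\tau$, and such that the fields are $\eta$-close until time $T-\tau$. By Proposition 4.2, there is a fixed ball $O$ around $\bar\omega(-\tau)$ that w.h.p. is carried, between times $T-\tau$ and $T+t$, to within $\varrho/4$ of $\bar\omega(t)$.

Evolve the flat sheets $B^u\times\{x^s\}$ from time $0$ to time $T-\tau$. Over the last $N$ time units, compare them with a sheet through $\bar\omega$ driven by $\bar r$. By Lemma A.2(2), all of them end within $Ce^{-\kappa N}+o(1)$ of $\bar\omega(-\tau)$. For large $N$, each therefore meets $O$ in a set of volume at least $C^{-1}$.

By Lemma A.2(1), the preimage of this set has volume at least $C^{-1}\alpha^{b+\epsilon}$. The corresponding paths stay in $B$ until time $T-\tau$, so they satisfy the required bound on the expansion. Fubini's theorem proves the claim.

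**Resampling** Let $\mathcal E$ be the event that $X$ is good at time $T'$, that the claim above holds, and that no neuron lies within $\varrho$ of $\bar\omega(t)$ at time $T+t$. It remains to show that $\mathbb P(\mathcal E)\to0$.

Obtain $\tilde X$ by resampling neuron $1$. Suppose that $X\in\mathcal E$ and that the new starting point lies in $\Sigma(X)$. By (6) and Lemma C.3(1), the paths from this point driven by $r$ and $\tilde r$ are within $\alpha^{-b}/m$ of each other at time $T'$. By Lemma C.3(2) and Grönwall's inequality, they are within $C\alpha^{-b-2K\epsilon}/m=o(1)$ at time $T+t$.

Thus, neuron $1$ of $\tilde X$ ends in the ball of radius $\varrho/2$ around $\bar\omega(t)$. Any other neuron of $\tilde X$ in this ball has been displaced by at least $\varrho/2$. By Lemma C.3(2), the ball contains at most $N_\alpha=C\alpha^{-K\epsilon}$ neurons. The neurons of $\tilde X$ are exchangeable, so

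$$
\mathbb P(\mathcal E)\,\alpha^{b+2\epsilon}\le\mathbb P\big(\text{the ball contains neuron 1 and at most }N_\alpha\text{ neurons}\big)\le\frac{N_\alpha}m .
$$

Hence $\mathbb P(\mathcal E)\le C\alpha^{-b-(K+2)\epsilon}/m\to0$. ∎

## D Proofs for Section 5

### D.1 Margin Dynamics

Following Lyu & Li (2020), let $h=\ell^{-1}\big(\sum_i\ell(z_i)\big)\le\min_iz_i$ and $\tilde\gamma=h/M$. Define

$$
a=\int G_q\,d\mu,\qquad E=\int\big(2(G_q-a)^2+\|\nabla G_q\|^2\big)\,d\mu .
$$

We always have $a\ge\gamma(\mu)$, and $q$ is a multiplier of $\mu$ exactly when $E=0$ and $a=\gamma(\mu)$.

By (1), the measure $\mu$ moves with bounded speed in the clock $S$, and

$$
\frac{d\ln M}{dS}=2a,\qquad q^\top\frac{dz}{dS}=M(2a^2+E).
$$

Also, $S\to\infty$. Otherwise $M$ would be bounded, and $\|r\|_1$ would be bounded below.

Since $-\ell'=1-e^{-\ell}$ and $x\mapsto1-e^{-x}$ is subadditive, we have $-\ell'(h)\le-\sum_i\ell'(z_i)$. Therefore, $dh/dS\ge M(2a^2+E)$.

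For $z\ge0$, both $\ell(z)$ and $-\ell'(z)$ lie in $[e^{-z}/2,e^{-z}]$. When $h>0$, this gives $\min_iz_i-h\le\ln(2n)$ and $q^\top z-\min_iz_i\le n$. Hence, once $h>0$,

$$
\tilde\gamma\le\gamma(\mu)\le a\le\tilde\gamma+\frac CM,\qquad \frac{d\tilde\gamma}{dS}\ge E+2a(a-\tilde\gamma)\ge E. \tag{8}
$$

In particular, $M$ increases to infinity, and $\tilde\gamma$, $\gamma(\mu)$, and $a$ have a common limit.

**Lemma D.1.** *There is $\varrho_0>0$ such that, for every $\delta>0$, some $\eta>0$ has the following property. If $\operatorname{dist}(\mu,\mu^*)\le\varrho_0$, $E\le\eta$, and $a-\gamma(\mu)\le\eta$, then $\operatorname{dist}(\mu,\mu^*)\le\delta$ and $\|q-q^*\|\le\delta$.*

*Proof.* By compactness and Assumption 5.1(1), it suffices to show that $\mu^*$ is isolated among measures that have a multiplier. Let $\mu_k\to\mu^*$ have multipliers $q_k$ and margins $\gamma_k$. Then $q_k\to q^*$ and $\gamma_k\to\gamma_0$.

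By Assumption 5.1(2), for large $k$, the measure $\mu_k$ is supported in small balls around the atoms of $\mu^*$. On these balls, $H\le\gamma_0$ and $G_{q_k}$ is strictly concave. Each ball carries mass, so the maximum of $G_{q_k}$ on each is $\gamma_k$. Therefore,

$$
\gamma_k\ge\int G_{q_k}\,d\mu^*\ge\gamma_0\ge\int H\,d\mu_k\ge\gamma_k .
$$

Equality forces $\mu_k$ to be supported on the atoms and to have margin $\gamma_0$. By Assumption 5.1(3), $\mu_k=\mu^*$. ∎

**Lemma D.2.** *For every $\delta>0$, all sufficiently small $\zeta>0$ have the following property. Suppose that $\operatorname{dist}(\mu,\mu^*)\le\zeta$ and $M\ge1/\zeta$ at time $t_1$, and that $\tilde\gamma\le\gamma_0+\zeta$ on $[t_1,t_2]$. Then, on this interval, $\operatorname{dist}(\mu,\mu^*)\le\delta$, and $\|q-q^*\|\le\delta$ outside a set of $S$-measure $\delta$.*

*Proof.* We may assume that $\delta<\varrho_0$. Take $\eta$ from Lemma D.1 for $\delta/2$. By (8), $\tilde\gamma(t_1)\ge\gamma_0-C\zeta$. Hence $\int E\,dS\le C\zeta$ and $a-\gamma(\mu)\le C\zeta$ on the interval.

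The set $\{E>\eta\}$ thus has measure at most $C\zeta/\eta$. Outside this set, Lemma D.1 applies as long as $\mu$ is within $\varrho_0$ of $\mu^*$. Since $\mu$ has bounded speed, its distance from $\mu^*$ never exceeds $\delta/2+C\zeta/\eta\le\delta$. ∎

**Winning probes** By Assumption 5.1(2) and compactness, there is $g>0$ such that $H$ has no critical value in $(\gamma_0,\gamma_0+3g]$. The normalized residuals of the reduced network converge to $q^*$. Thus, on any compact range of levels in this interval, $H$ eventually increases along all probes at a positive rate in $S$.

It follows that a winning probe eventually satisfies $H>\gamma_0+2g$. Conversely, any probe that satisfies this inequality at a sufficiently late time wins. In particular, the set of winning probes is open.

### D.2 Proof of Theorem 5.3

**First statement** Every probe in the compact set $A_0^+$ loses. For each such probe, choose a safe limit point and let $\delta_i$ be its constant. Choose also a time $\tau_i\ge0$ at which the probe is within $\delta_i/2$ of this point, and after which the normalized reduced residuals are within $\delta_i/2$ of $q^*$. The same choice works for nearby probes, so finitely many choices cover $A_0^+$.

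Take $\zeta$ from Lemma D.2 for some $\delta<\min(\varrho_0,\min_i\delta_i)$. Choose $\tau\ge\max_i\tau_i$ so large that, by Proposition 4.2, the conditions of that lemma at $t_1=T+\tau$ hold w.h.p.

By Theorem 4.3(1) and Proposition 4.2, w.h.p. every neuron is, for some $i$, within $\delta_i$ of the $i$th safe point at time $T+\tau_i$. Moreover, $\|q-q^*\|\le\delta_i$ on $[T+\tau_i,t_1]$.

By safety, all neurons lie in $\{H\le\gamma_0\}$ at time $t_1$. By Lemma D.2, they remain there as long as $\tilde\gamma\le\gamma_0+\zeta$. While they do,

$$
\tilde\gamma\le\gamma(\mu)\le\int H\,d\mu\le\gamma_0 .
$$

The condition $\tilde\gamma\le\gamma_0+\zeta$ therefore never fails, and $\mu$ remains within $\varrho_0$ of $\mu^*$.

Finally, $M\to\infty$ and $\int E\,dS<\infty$. For every $\eta$, the set $\{E>\eta\}$ thus has finite measure. Lemma D.1 and the bounded speed of $\mu$ give $\mu_t\to\mu^*$.

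**Second statement** Fix a small $\delta$, and take $\zeta\le\delta$ from Lemma D.2. Let a point $c$ with $b(c)=\beta_+$ emit a winning probe. For large $\tau$, Proposition 4.2 and Theorem 4.3(2) show that w.h.p. the conditions of Lemma D.2 hold at $t_1=T+\tau$, and some neuron $j$ has $H(\omega_j(t_1))>\gamma_0+2g$.

Suppose that $\tilde\gamma\le\gamma_0+\zeta$ forever. On the strip $\gamma_0+g\le H\le\gamma_0+2g$, the derivative $dH(\omega_j)/dS=\langle\nabla H,\nabla G_q\rangle$ is nonnegative whenever $\|q-q^*\|\le\delta$. At the remaining times, which have measure at most $\delta$, it is at least $-C$. Hence $H(\omega_j)\ge\gamma_0+g$ forever. Together with $a\le\gamma_0+C\zeta$, this gives

$$
\frac d{dS}\ln\frac{M_j}M=2\big(G_q(\omega_j)-a\big)\ge2(g-C\delta)>0
$$

outside a set of finite measure, on which the derivative is bounded. This contradicts $M_j\le M$. Thus $\tilde\gamma$ exceeds $\gamma_0+\zeta$ at some time, and (8) completes the proof. ∎

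### D.3 Proof of Proposition 5.4

If $\max H\le\gamma_0$, then every point is safe, so $\beta_-=\beta_+=\infty$. In this case, $\gamma(\mu)\le\int H\,d\mu\le\gamma_0$ for every $\mu$, so $\mu^*$ is globally optimal. Otherwise, $\max H>\gamma_0+3g$, and a probe that passes through a maximizer at a late time wins. Then $\beta_+<\infty$, and Theorem 5.3(2) shows that $\mu^*$ is not globally optimal. This proves the first statement.

For the second, let $b(c)<\beta_+$, and take a probe in $\overline{U_0(c)}$. It is emitted by some $c'$ and converges to a critical point $c''$ of $H$. We must show that $c''$ is safe.

By Lemma C.1, $U_0(c')\subseteq\overline{U_0(c)}$. Since winning is an open condition, $c'$ emits no winning probe. By transversality and Lemma A.2, applied to $H$ in the clock $S$, the sets $U_t(c')$ contain sheets that converge to $W^u_{\rm loc}(c'')$. If a gradient line of $H$ from $c''$ entered $\{H>\gamma_0\}$, it would enter $\{H>\gamma_0+2g\}$, and a probe from $c'$ would win. Hence $H\le\gamma_0$ on $\overline{W^u(c'')}$. Since $H$ is Morse–Smale, this closure contains every chain starting at $c''$, by the argument of Lemma C.1.

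Suppose that $c''$ is not safe. By Lemma A.1, a chain leads from $c''$ to a point in the closure of $\{H>\gamma_0\}$. This point is not an atom of $\mu^*$. It therefore either lies above level $\gamma_0$ or is a non-critical point at that level. In both cases, the chain extends into $\{H>\gamma_0\}$, a contradiction. ∎

## E Proofs for Section 6

We use the identities

$$
\psi(t)-\psi(-t)=t,\qquad 0\le\psi(t)-t\psi'(t)\le\xi\psi'(t),\qquad 0\le\psi'\le1 . \tag{9}
$$

Each dataset has an orthogonal symmetry that exchanges the labels, so it suffices to study positions $(1,w)$, where $w=(w_1,\dots,w_d)$ is a unit vector. Constants in $O(\xi)$ may depend on $\varepsilon$ and $\delta$.

### E.1 Proof of Theorem 6.1

**Early landscape** We have $12G(1,w)=w_3+\sum_{i=1}^4y_i\psi(w^\top x_i)$. At a critical point, $w$ is parallel to $e_3+\sum_iy_i\psi'(w^\top x_i)x_i$. Hence $|w_1|,|w_2|\le\delta|w_3|$, and the remaining coordinates vanish.

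On this region, $G=\lambda w_3$ with $\lambda=(1+2\delta\varepsilon)/12$. The only critical points are therefore the maximum $e_3$ and the minimum $-e_3$, with Hessians $-\lambda I$ and $\lambda I$. Assumption 4.1 holds, and the minimum has $b=d-1$.

**Reduced network** By symmetry and uniqueness, the two reduced neurons stay at $(1,e_3)$ and $(-1,-e_3)$ and have equal masses, which tend to infinity. Thus $\gamma_0=\delta\varepsilon/2$, and $q^*$ is uniform on the hard points.

Any multiplier is supported on the hard points. The condition $\nabla G_q=0$ equalizes the two weights within each class, and $G_q=\gamma_0$ determines their sums. Unequal masses on the two atoms reduce the margin. This verifies parts 1 and 3 of Assumption 5.1.

Near $e_3$, we have $H=\gamma_0w_3$, so $e_3$ is a non-degenerate local maximum. On the whole sphere,

$$
H(1,w)=\frac\delta4\Big(2\varepsilon w_3+\max(|w_1|,\varepsilon|w_3|)-\max(|w_2|,\varepsilon|w_3|)\Big)+O(\xi).
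$$

At a critical point of level $\gamma_0$, identity (9) gives $\frac14\sum_iy_i\psi'(w^\top x_i)x_i=(\gamma_0+O(\xi))w$. If $|w_1|\ge\varepsilon|w_3|+\xi/\delta$, the first coordinate on the left has absolute value $\delta/4$, which is too large. Otherwise, $H\le\gamma_0w_3+O(\xi)$, so $w$ is close to $e_3$ and hence equal to it. This verifies part 2.

The maxima of $G$ emit constant probes at the atoms, and these probes lose. Thus $\beta_-\ge d-1$. Since $\max H>\gamma_0$, some probe wins. Therefore, $\beta_-=\beta_+=d-1$. Theorem 5.3 and (9) give the limit for $\beta<d-1$.

**The easy points remain negligible** Let $\beta>d-1$. For each data point $(x,y)$, we have $y\,e_3^\top x\ge0.9\,\varepsilon\|x\|$. By (9), summing over all six points,

$$
\frac d{dt}\Big(s_je_3^\top v_j-\frac\varepsilon2|u_j|\Big)\ge|u_j|\sum_ir_i\,\psi'(\hat v_j^\top x_i)\big(0.4\,\varepsilon\|x_i\|-2\xi\big)\ge0 .
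$$

The quantity in parentheses on the left starts above $-2\sigma$. Hence every neuron with $|u_j|\ge8\sigma/\varepsilon$ has $s_je_3^\top\hat v_j\ge\varepsilon/4$. The other neurons have total mass $O(\alpha^2)$.

Let $M^+$ be the mass of the positive neurons. The positive easy point has margin at least $\varepsilon M^+/4-O(\alpha^2)$. Each positive hard point has margin at most $2\delta M^+\le\varepsilon M^+/8$. The same holds for the negative class. Thus, once $h>0$, each hard point $i$ and the easy point of its class satisfy

$$
r_{\rm easy}\le3e^{-h}r_i . \tag{10}
$$

**The limit above the threshold** Choose $\tau$ large, so that w.h.p. $h$ is large from time $T+\tau$ onward. By Theorem 4.3(2), w.h.p., for each hard point $i$, some neuron $j(i)$ lies in a small ball around $(y_i,\hat x_i)$ at that time.

On this ball, only $x_i$ and the easy point of the same class are active, so

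$$
G_r(y_i,w)=w^\top(r_ix_i+r_{\rm easy}\,y_ie_3).
$$

By (10), the ball is forward invariant. Since $h\to\infty$, either $\int r_i\,dt<\infty$ or the neuron converges to $\hat x_i$. Let $\rho=\|x_i\|=\delta\sqrt{1+\varepsilon^2}$. In both cases, as $t\to\infty$,

$$
\ln M_{j(i)}\ge2(\rho-o(1))\int_0^tr_i\,ds-O(1).
$$

Summing over $i$ and using (10), we get $4\ln M\ge2(\rho-o(1))S$. Since $d\ln M/dS=2a$, it follows from (8) that $\lim\gamma(\mu_t)\ge\rho/4$.

On the other hand, $H\le\rho/4$, with equality only at the four points $(y_i,\hat x_i)$. Indeed, a neuron that is active on both hard points of its own class has $H\le\gamma_0+O(\xi)$, while a single hard point contributes at most $\rho/4$.

Since $\gamma(\mu)\le\int H\,d\mu$, the value $\rho/4$ is the globally maximal margin, and every limit point of $\mu_t$ is supported on these four points. Each of them is active on only one hard point, so their masses must all equal $1/4$. ∎

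### E.2 Proof of Theorem 6.2

Let $\chi(t)=\psi(t)+\psi(-t)$. This function is even and convex, equals $|t|$ for $|t|\ge\xi$, and satisfies $t\chi'(t)\ge t^2$ for $|t|\le1$. A coordinate of a uniform point in the unit ball of $\mathbb R^4$ has density $8/(3\pi)$ at zero, so $\chi''(0)=16/(3\pi\xi)$. Define

$$
J(w)=\sum_\pm\chi\big(\delta(\varepsilon w_1\pm w_3)\big)-\sum_\pm\chi\big(\delta(\varepsilon w_2\pm w_4)\big),\qquad F(w)=\chi(w_1)-\chi(w_2)+J(w).
$$

Then $G(1,w)=F(w)/24$. Both $F$ and $J$ are even in each coordinate, convex in $(w_1,w_3)$, and concave in $(w_2,w_4)$.

**Early landscape** At a critical point, $\partial_kF=\vartheta w_k$ for some $\vartheta$ and all $k$. If $w_1\ne0$, then $\vartheta\ge1$. This forces $w_2=w_4=0$ and $|w_3|\le2\delta$. There $\partial_3F=0$, so $w=\pm e_1$. Similarly, $w_2\ne0$ implies $w=\pm e_2$. If $w_1=w_2=0$, then $w_3\neq0$ requires $\vartheta>0$, while $w_4\ne0$ requires $\vartheta<0$. The critical points are thus exactly $\pm e_1,\dots,\pm e_4$.

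By evenness, the Hessians at these points are diagonal, with entries $(\partial_k^2F-\vartheta)/24$. All entries are nonzero, and the positive ones are as follows.

| Point | Unstable coordinates | $24\Lambda$ |
|---|---|---|
| $\pm e_1$ | none | $0$ |
| $\pm e_3$ | $1$ | $\chi''(0)-2\delta$ |
| $\pm e_4$ | $1,3$ | greater than $\chi''(0)$ |
| $\pm e_2$ | $1,3,4$ | greater than $\chi''(0)$ |

Connections between saddles can only lead from $\pm e_4$ to $\pm e_3$. The coordinate subspheres are invariant, so $W^u(\pm e_4)$ is open in $\{w_2=0\}$ and $W^s(\pm e_3)$ is open in $\{w_1=0\}$. These subspheres are transversal, which verifies Assumption 4.1. Also, $24\lambda=F(e_1)=1+2\delta\varepsilon-6\psi(0)$.

**Reduced network** By symmetry, the four reduced neurons stay at $(1,\pm e_1)$ and $(-1,\pm e_2)$ and have equal masses, which tend to infinity. Hence $\gamma_0=(\delta\varepsilon-2\psi(0))/4$, the vector $q^*$ is uniform on the hard points, and $H(1,w)=J(w)/8$.

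Any multiplier is supported on the hard points. Each atom is active on one pair of hard points of its own class, and $\nabla G_q=0$ equalizes the weights in this pair. Let $Q_k$ be their sum. The equations $G_q=\gamma_0$ become

$$
\delta\varepsilon Q_k-\psi(0)\sum_{l:\,s_l\ne s_k}Q_l=\gamma_0,\qquad k=1,\dots,4 .
$$

This system is strictly diagonally dominant, so $Q_k=1/4$.

For any probability measure on the atoms, the margins of the hard points average to $\gamma_0$. If their minimum is $\gamma_0$, the masses solve the same system. This verifies parts 1 and 3 of Assumption 5.1.

At $\pm e_1$, the Lagrange multiplier of $J$ is positive and its transverse second derivatives are nonpositive. These points are therefore non-degenerate local maxima of $H$.

At any critical point of level $\gamma_0$, the Lagrange multiplier of $H$ is $\gamma_0+O(\xi)>0$, which forces $w_2=w_4=0$. On this circle, $H=\frac\delta4\max(\varepsilon|w_1|,|w_3|)+O(\xi)$. Thus, either $|w_1|=1-O(\xi)$ or $|w_3|=\varepsilon+O(\xi)$. In the first case, $H$ is locally $\delta\varepsilon|w_1|/4$ plus a constant along the circle, so $w=\pm e_1$. In the second case, it is locally $\delta|w_3|/4$ plus a constant, so $w$ is not critical. This verifies part 2.

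**The exponent** The maxima of $G$ emit constant probes, which lose. Among the remaining critical points, $(1,e_3)$ has the least exponent. By symmetry, it emits a constant probe, and this probe wins because $H(1,e_3)=(\delta-2\psi(0))/4>\gamma_0$. Therefore,

$$
\beta_-=\beta_+=b(1,e_3)=\frac{\chi''(0)-2\delta}{1+2\delta\varepsilon-6\psi(0)} . \qquad ∎
$$
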